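\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\foc}{\textup{FO(C)}}
\newcommand{\clog}{\textsc{C-Log}}
\newcommand{\All}{\mathbf{All}\,}
\newcommand{\Sel}{\mathbf{Select}\,}
\newcommand{\New}{\mathbf{New}\,}
\newcommand{\Cand}{\mathbin{\mathbf{And}}}
\newcommand{\Cor}{\mathbin{\mathbf{Or}}}
\newcommand{\tr}{\mathbf{t}}
\newcommand{\fa}{\mathbf{f}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\WO}{\mathrm{WO}}

\title{An Arity-Optimal Normal Form for the\\ FO(C) Modelling Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

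\begin{document}
\maketitle

\begin{abstract}
Bogaerts, Vennekens, Denecker and Van den Bussche proved that every \foc{} theory can be rewritten as an inductive definition together with first-order sentences. The arity of their auxiliary predicates grows with the nesting of the theory. We remove this dependence. If the endogenous predicates have arity at most $r$, where $r\ge1$, then auxiliary arity $r+1$ suffices, on finite and infinite structures, and the definition can be one fixed positive rule for a unary predicate. A converse transformation determines the exact expressive power of \foc{} with endogenous and auxiliary predicates of arity at most $r$. We also prove, without complexity assumptions, that the bound $r+1$ is optimal: for all $r$ and $q$, some such theory has no translation whose undefined auxiliary predicates have arity at most $r$ and whose defined ones have arity at most $q$.
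\end{abstract}

\section{Introduction}

An expressive modelling language is often implemented by translating it into a simpler one. Such a translation introduces auxiliary predicates, and their arity matters: on a domain of size $n$, a predicate of arity $k$ gives the solver $n^k$ new atoms to decide.

The language \foc{} \cite{clog} combines first-order logic (FO) with \clog, a language for causal processes in which rules, non-deterministic choice and object creation can be nested freely. For instance,
\begin{equation}\label{eq:chair}
\All x_1,\dots,x_k[\mathrm{Team}(\bar x)]:\ \Sel y[\mathrm{Elig}(\bar x,y)]:\ \mathrm{Chair}(y)
\end{equation}
says that every team of $k$ people appoints an eligible person as its chair, and that nobody becomes a chair in any other way.

The main theorem of Bogaerts, Vennekens, Denecker and Van den Bussche \cite[Theorem~3.6]{inference} states that every \foc{} theory is equivalent, up to auxiliary predicates, to a theory in Definition Form (DefF), that is, to an FO(ID) theory \cite{DT} with one definition. To our knowledge, theirs is the only general transformation of this kind. It records every choice that the process could make. For \eqref{eq:chair} it therefore introduces a predicate of arity $k+1$, although the process only causes a unary predicate.

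We show that most of this record is unnecessary. Let $r\ge1$ bound the arity of the endogenous (caused) predicates.
\begin{itemize}
\item Auxiliary arity $r+1$ always suffices, whatever the nesting depth and the arity of the other predicates. The resulting definition is one positive rule, the same for all theories (Theorem~\ref{thm:main}).
\item With auxiliary predicates of arity at most $r$, these theories have exactly the power of existential quantification over a well-order and over relations and functions of arity at most $r$ (Theorem~\ref{thm:char}).
\item Auxiliary arity $r$ does not suffice for DefF. For each $q$, there is a theory for which it fails even if the defined auxiliary predicates may have arity $q$ (Theorem~\ref{thm:lower}).
\end{itemize}

The transformation stores one cause for each true atom. The choices that occur in no stored cause are independent of each other, so first-order quantifiers can make them. Recursion is handled by assigning levels to atoms. That device is well known, from the level mappings of Hitzler and Wendt \cite{HW}, the level rankings of Niemel\"a \cite{Niemela} and ordered completion \cite{ALZZ}; the new step is the treatment of nested choice and creation.

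Section~\ref{sec:prelims} fixes the language. Section~\ref{sec:transfo} gives the transformation and its converse, and Section~\ref{sec:ex} illustrates both. Section~\ref{sec:complexity} contains the consequences for inference and the lower bound. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelims}

Vocabularies are finite and consist of predicate symbols.\footnote{Constants can be carried along unchanged. The requirement that they denote initial elements is one more first-order conjunct in Lemma~\ref{lem:toWO}.} Equality is available, theories are finite, and domains are non-empty and possibly infinite. We use the axiom of choice. The truth values are ordered by truth, $\fa<\un<\tr$, and by precision, with $\un$ below both $\tr$ and $\fa$. We write $[n]$ for $\{1,\dots,n\}$.

\subsection{Syntax of C-Log}

\begin{definition}
\emph{Causal effect expressions} (CEEs) are generated by the grammar
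\[
C::=P(\bar x)\mid C\leftarrow\varphi\mid C\Cand C\mid C\Cor C\mid \All x[\varphi]:C\mid \Sel x[\varphi]:C\mid \New x:C,
\]
where $\varphi$ is an FO formula. A \emph{causal theory} is a CEE without free variables. An \emph{\foc{} theory} consists of one causal theory and a set of FO sentences.
\end{definition}

A predicate is \emph{endogenous} if it occurs in the causal theory outside the formulas $\varphi$, and \emph{exogenous} otherwise. A theory is \emph{creation-free} if it does not use $\mathbf{New}$. We abbreviate $\All x_1[\tr]:\cdots\All x_n[\varphi]:C$ to $\All\bar x[\varphi]:C$, and we assume that bound variables have been renamed apart. The \emph{context} of an occurrence of a CEE is the sequence of variables bound above it.

\subsection{Semantics of C-Log}

We use the semantics of \cite{inference}, with the recursive definition of effect sets unfolded into a tree. As there, a fresh unary predicate $\U$ marks created elements: we read $\New x:C$ as $\New x:(\U(x)\Cand C)$.

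Fix a causal theory $\Delta$ and a structure $I$ with domain $D$. An \emph{instance} is a pair $(C,\bar d)$, where $C$ is an occurrence of a CEE in $\Delta$ and $\bar d$ assigns elements of $D$ to its context. The instances form a tree with root $(\Delta,())$. Each edge carries a condition, in which $\Dom(x)$ expresses that $x$ exists.
\begin{center}
\begin{tabular}{lll}
$C$ & children of $(C,\bar d)$ & condition\\\hline
$C'\leftarrow\varphi$ & $(C',\bar d)$ & $\varphi$\\
$C_1\Cand C_2$, \ $C_1\Cor C_2$ & $(C_1,\bar d)$ and $(C_2,\bar d)$ & $\tr$\\
$\All x[\varphi]:C'$, \ $\Sel x[\varphi]:C'$ & $(C',\bar de)$ for $e\in D$ & $\Dom(x)\land\varphi$\\
$\New x:C'$ & $(C',\bar de)$ for $e\in D$ & $\tr$
\end{tabular}
\end{center}
In the last case, the edge to $(C',\bar de)$ \emph{creates} $e$. The leaves are the instances of atoms, and each is labelled by the corresponding domain atom. The \emph{guard} $\gamma_v$ of an instance $v$ is the conjunction of the conditions on the path to $v$, with the variables instantiated as in $v$. Instances of $\mathbf{Or}$-, $\mathbf{Select}$- and $\mathbf{New}$-expressions are \emph{choice instances}.

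\begin{definition}
A \emph{selection} $\zeta$ chooses exactly one child of each $\mathbf{Or}$- and $\mathbf{Select}$-instance and at most one child of each $\mathbf{New}$-instance, so that no two chosen edges create the same element. The elements created by no chosen edge are \emph{initial}. An instance is \emph{active} if the path to it leaves every choice instance by a chosen edge.
\end{definition}

For $S\subseteq D$, let $\At_S$ consist of the endogenous domain atoms and the atoms $\U(e)$ with $e\notin S$. Let $M_S\subseteq\At_S$ consist of the endogenous atoms true in $I$ and all these $\U(e)$. A \emph{state} is a map $J:\At_S\to\{\tr,\un,\fa\}$, and we regard $M_S$ as a two-valued state.

Formulas are evaluated in $J$ by the Kleene truth tables, with quantifiers relativised to $\Dom$. The value of $\Dom(e)$ is $\tr$ for $e\in S$ and $J(\U(e))$ otherwise. Endogenous atoms take their value from $J$, and exogenous atoms from $I$.\footnote{One may instead cap the value of an atom by the values $\Dom(e)$ of its arguments. This changes only the atomic clauses in the proof of Lemma~\ref{lem:toWO}, and makes no difference for creation-free theories.} Truth in $M_S$ is thus truth in $I$.

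A selection $\zeta$ with set $S$ of initial elements determines a precision-monotone operator on states:
\[
A_\zeta(J)(a)=\max\{\gamma_v^J\mid v\text{ is an active leaf labelled }a\},\qquad\text{where }\max\emptyset=\fa .
\]
A \emph{well-founded induction} starts from the everywhere unknown state, takes limits at limit ordinals, and otherwise proceeds by two kinds of step. In each, $Y$ is a set of atoms unknown in the current state $J$.
\begin{itemize}
\item[(T)] Make $Y$ true, provided that $A_\zeta(J)(a)=\tr$ for all $a\in Y$.
\item[(F)] Make $Y$ false, provided that $A_\zeta(J[Y:\fa])(a)=\fa$ for all $a\in Y$.
\end{itemize}
All inductions that admit no further non-trivial step end in the same state, the \emph{well-founded fixpoint} of $A_\zeta$ \cite{DV}.

\begin{definition}
The selection $\zeta$ \emph{succeeds} if, for every active instance $v$ whose guard is true in $M_S$, the following holds: if $v$ is a $\mathbf{Select}$-instance, the guard of its chosen child is true in $M_S$, and if $v$ is a $\mathbf{New}$-instance, it has a chosen child. We write $I\models\Delta$ if some selection succeeds and has $M_S$ as its well-founded fixpoint. A model of an \foc{} theory satisfies its causal theory and its sentences.
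\end{definition}

We need the following variant of the level-mapping characterisation of the well-founded semantics \cite{HW}. A \emph{level map} is a map $\lambda$ from $\At_S$ to the ordinals. It determines a state $J_a$ for every $a\in\At_S$:
\[
J_a(a')=\begin{cases}
\tr&\text{if }a'\in M_S\text{ and }\lambda(a')<\lambda(a),\\
\fa&\text{if }a'\notin M_S\text{ and }\lambda(a')\le\lambda(a),\\
\un&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:levels}
$M_S$ is the well-founded fixpoint of $A_\zeta$ if and only if there is a level map such that $A_\zeta(J_a)(a)=M_S(a)$ for all $a\in\At_S$.
\end{lemma}
\begin{proof}
Given an induction ending in $M_S$, let $\lambda(a)$ be the index of the step that decides $a$. If this is a (T)-step, $J_a$ is the state before it. If it is an (F)-step, $J_a$ is the state after it. In both cases the required equation is the proviso of the step.

Conversely, given $\lambda$, run through the levels in increasing order. At each level, first make the atoms of that level outside $M_S$ false, and then make those in $M_S$ true. The equations say that these are an (F)-step and a (T)-step. The induction ends in $M_S$, which is two-valued and so admits no further non-trivial step.
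\end{proof}

\section{A Transformation of Optimal Arity}\label{sec:transfo}

Let $\T$ be a theory over $\Sigma$ and $\T'$ a theory over $\Sigma'\supseteq\Sigma$. As in \cite{inference}, they are \emph{$\Sigma$-equivalent} if the models of $\T$ are exactly the $\Sigma$-reducts of the models of $\T'$. The predicates in $\Sigma'\setminus\Sigma$ are \emph{auxiliary}.

\subsection{Normal Forms}

\begin{definition}
The \emph{rank} of a theory is the least $r\ge1$ such that all its endogenous predicates have arity at most $r$. A theory is in \emph{DefF} if its causal theory is an $\mathbf{And}$-conjunction of expressions $\All\bar x[\varphi]:P(\bar y)$.
\end{definition}

\begin{thm}\label{thm:main}
From an \foc{} theory of rank $r$ over $\Sigma$, one can compute in polynomial time a $\Sigma$-equivalent theory in DefF whose auxiliary predicates have arity at most $r+1$ and whose causal theory is the single rule
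\begin{equation}\label{eq:rule}
\All x[\forall y:y\prec x\Rightarrow W(y)]:W(x),
\end{equation}
where $\prec$ and $W$ are auxiliary. On finite structures the rule can be omitted.
\end{thm}

On arbitrary structures some rule is needed: \foc{} can define the class of well-orders, and by compactness this is not the class of reducts of the models of an FO theory.

The proof passes through an intermediate form.

\begin{definition}
A \emph{$\WO_r$-sentence} has the form $\exists{\prec}\,\exists\bar R\,\exists\bar f:\varphi$. Here $\prec$ ranges over the strict well-orders of the domain, $\bar R$ and $\bar f$ range over relations and total functions of arity at most $r$, and $\varphi$ is first-order.
\end{definition}

Section~\ref{ssec:toDefF} turns such sentences into DefF, and Section~\ref{ssec:toWO} turns \foc{} theories into such sentences. Section~\ref{ssec:back} shows that the latter step can be reversed.

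\subsection{From Well-Order Sentences to DefF}\label{ssec:toDefF}

\begin{lemma}\label{lem:toDefF}
For $r\ge1$, the models of a $\WO_r$-sentence are the reducts of the models of a theory of the form described in Theorem~\ref{thm:main}. This theory is computable in polynomial time.
\end{lemma}
\begin{proof}
Make $\prec$, the relations $\bar R$ and the graphs of the functions $\bar f$ auxiliary predicates, and rewrite $\varphi$ in terms of them. Add sentences saying that the graphs are graphs of total functions, that $\prec$ is a strict linear order, and that $\forall x:W(x)$. Add rule \eqref{eq:rule}.

By Lemma~\ref{lem:levels}, a structure in which $W$ is everywhere true satisfies \eqref{eq:rule} exactly if there is a level map with $\lambda(W(d))<\lambda(W(e))$ whenever $d\prec e$. This says that $\prec$ is well-founded, which is automatic for a finite linear order.
\end{proof}

\subsection{From General FO(C) to Well-Order Sentences}\label{ssec:toWO}

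A selection has an entry for every choice instance. We replace it by an object that has entries only for atoms.

Fix $\Delta$ and $I$. Consider a triple $(S,\lambda,\kappa)$, where $S\subseteq D$, $\lambda$ is a level map on $\At_S$, and $\kappa$ assigns to each $a\in M_S$ a leaf labelled $a$, its \emph{cause}. An edge is \emph{committed} if it lies on the path from the root to some $\kappa(a)$. A child of a choice instance $v$ is \emph{allowed} if the edge to it is committed or if no committed edge leaves $v$.

\begin{definition}\label{def:safe}
The \emph{safe} instances are defined from the leaves upwards.
\begin{itemize}
\item A leaf $v$ labelled $a\in\At_S\setminus M_S$ is safe if $\gamma_v$ is false in $J_a$. All other leaves are safe.
\item An instance of a rule, an $\mathbf{And}$- or an $\mathbf{All}$-expression is safe if all its children are safe.
\item An $\mathbf{Or}$-instance is safe if it has a safe allowed child.
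\item A $\mathbf{Select}$-instance $v$ is safe if it has a safe allowed child $v'$ such that $\gamma_v\Rightarrow\gamma_{v'}$ is true in $M_S$.
\item A $\mathbf{New}$-instance $v$ is safe if a committed edge leads from $v$ to a safe child, or if no committed edge leaves $v$ and $\gamma_v$ is false in $M_S$.
\end{itemize}
\end{definition}

\begin{definition}
The triple $(S,\lambda,\kappa)$ is a \emph{certificate} if
\begin{itemize}
\item[(C1)] $\gamma_{\kappa(a)}$ is true in $J_a$ for every $a\in M_S$;
\item[(C2)] at most one committed edge leaves each choice instance;
\item[(C3)] no committed edge creates an element of $S$, and no two create the same element;
\item[(C4)] the root is safe.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cert}
$I\models\Delta$ if and only if a certificate exists.
\end{lemma}
\begin{proof}
Suppose that $\zeta$ witnesses $I\models\Delta$. Let $S$ be its set of initial elements and take $\lambda$ from Lemma~\ref{lem:levels}. For $a\in M_S$ we have $A_\zeta(J_a)(a)=\tr$. So we can take for $\kappa(a)$ an active leaf labelled $a$ whose guard is true in $J_a$, which gives (C1). Every committed edge leaving a choice instance is chosen by $\zeta$. This gives (C2) and (C3), and shows that chosen children are allowed.

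For (C4), we show from the leaves upwards that every active instance is safe. For a leaf labelled $a\in\At_S\setminus M_S$, this follows from $A_\zeta(J_a)(a)=\fa$. For instances of rules, $\mathbf{And}$ and $\mathbf{All}$, it is the induction hypothesis. For $\mathbf{Or}$ and $\mathbf{Select}$, the chosen child is a witness, in the latter case because $\zeta$ succeeds.

It remains to consider an active $\mathbf{New}$-instance $v$. If $\zeta$ chooses no child of $v$, then no committed edge leaves $v$, and $\gamma_v$ is false in $M_S$ because $\zeta$ succeeds. Otherwise the chosen edge creates some $e\notin S$. The leaf $\kappa(\U(e))$ is active and labelled $\U(e)$, so the path to it contains a chosen edge that creates $e$. There is only one such edge. Hence the edge chosen at $v$ is committed, and it leads to a safe child by induction.

Conversely, let a certificate be given. Define $\zeta$ as follows. At a safe $\mathbf{Or}$- or $\mathbf{Select}$-instance, choose a child that witnesses safety. At an unsafe one, choose any allowed child. At a $\mathbf{New}$-instance, choose the committed edge if there is one, and nothing otherwise. By (C2) and (C3), $\zeta$ is a selection that creates no element of $S$. It creates every $e\notin S$, on the path to $\kappa(\U(e))$. So $S$ is its set of initial elements.

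By (C2), $\zeta$ chooses every committed edge that leaves a choice instance. Thus each $\kappa(a)$ is active, and (C1) gives $A_\zeta(J_a)(a)=\tr$ for $a\in M_S$. By (C4) and induction from the root downwards, every active instance is safe. For leaves, this gives $A_\zeta(J_a)(a)=\fa$ for $a\in\At_S\setminus M_S$. For $\mathbf{Select}$- and $\mathbf{New}$-instances, it shows that $\zeta$ succeeds. Lemma~\ref{lem:levels} now yields $I\models\Delta$.
\end{proof}

\begin{lemma}\label{lem:toWO}
Every \foc{} theory of rank $r$ is equivalent to a $\WO_r$-sentence, computable in polynomial time.
\end{lemma}
\begin{proof}
We express that the causal theory $\Delta$ has a certificate; the FO sentences of the theory are then added as conjuncts. The set $S$ is a unary relation. Below, $P$ ranges over $\U$ and the endogenous predicates. Let $c$ be the number of these predicates and $k$ the greatest length of a context.

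\emph{Levels.} For each $P$, quantify $c$ relations and $r$ functions of the arity of $P$. They give each atom $P(\bar d)$ a code in $\{0,1\}^c\times D^r$. We compare codes lexicographically, using $\prec$. This comparison is first-order and is a well-order, so the codes determine a level map.

Conversely, only the relative order of levels matters, and every level map can be coded so as to preserve it. If $D$ is finite, there are at most $c|D|^r$ distinct levels, so there are enough codes. If $D$ is infinite, there are at most $|D|$ distinct levels. We then choose $\prec$ with order type at least that of the set of levels, and use a single coordinate.

\emph{Causes.} For each $P$, quantify functions $f_{P,1},\dots,f_{P,k}$, and a relation $K_{P,C}$ for each occurrence $C$ of a CEE of the form $P(\bar x)$. All have the arity of $P$. For $P(\bar d)\in M_S$, require that exactly one $K_{P,C}(\bar d)$ holds, and that the leaf
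\[
\kappa(P(\bar d))=\bigl(C,\ f_{P,1}(\bar d),\dots,f_{P,j}(\bar d)\bigr)
\]
is labelled $P(\bar d)$, where $j$ is the length of the context of $C$. These are first-order requirements, and every $\kappa$ can be represented in this way.

The edge into $(C',\bar e)$ is committed exactly if, for some $a\in M_S$, the occurrence in $\kappa(a)$ is $C'$ or lies below it, and $\bar e$ is a prefix of the tuple in $\kappa(a)$. For each $C'$ this is an FO formula in $\bar e$. Hence (C2), (C3) and being allowed are first-order.

\emph{Guards.} Truth in $M_S$ is ordinary truth, with $\Dom$ read as $\tr$. For a formula $\varphi$ with relativised quantifiers, we define formulas $\varphi^+$ and $\varphi^-$ saying that $\varphi$ is true, respectively false, in $J_a$. If $\varphi$ is an exogenous atom or an equality, they are $\varphi$ and $\lnot\varphi$. For an endogenous atom $a'$ and for $\Dom$, put
\begin{align*}
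(a')^+&=a'\land\lambda(a')<\lambda(a), & (a')^-&=\lnot a'\land\lambda(a')\le\lambda(a),\\
\Dom(x)^+&=S(x)\lor\lambda(\U(x))<\lambda(a), & \Dom(x)^-&=\fa .
\end{align*}
Negation exchanges $+$ and $-$. The operation $+$ commutes with $\land,\lor,\forall,\exists$, and $-$ replaces each by its dual. Thus (C1) and the safety of leaves are first-order.

\emph{Safety.} Definition~\ref{def:safe} now gives, by recursion on $C$, an FO formula in $\bar d$ saying that $(C,\bar d)$ is safe. Quantification over children becomes a Boolean connective or a quantifier over one domain element. The formula for $\Delta$ expresses (C4). The formula for $C$ contains the formula for each immediate subexpression once, so the whole construction is polynomial. Lemma~\ref{lem:cert} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:toWO} and then Lemma~\ref{lem:toDefF}.
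\end{proof}

\subsection{From Well-Order Sentences Back to FO(C)}\label{ssec:back}

On large finite domains, a fixed number of $r$-ary predicates cannot store an arbitrary $r$-ary function. The order in which a process decides their atoms can. Hiding a witness in the process is the idea behind the NP-hardness of model checking in \cite{inference}. We combine it with the correspondence between the connectives of FO and \clog{} noted in \cite{paradigms}. For $r=1$ and finite structures, exchanging functions for orders is known \cite{Grandjean,DLS}.

\begin{lemma}\label{lem:back}
Let $r\ge1$ and let $\Phi$ be a $\WO_r$-sentence over $\Sigma$. There is a creation-free theory over $\Sigma$ and new $r$-ary predicates $G_0,B_0,\dots,G_m,B_m$, in which exactly the new predicates are endogenous, whose models are the models of $\Phi$ expanded by making every $G_i$ full and every $B_i$ empty.
\end{lemma}
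\begin{proof}
We may assume that the quantified relations and functions have arity exactly $r$, and that functions occur only in atoms $f(\bar x)=y$. Give $\prec$ the index $0$, and give each quantified relation or function two indices $i,i'$ of its own. Let $0,\dots,m$ be all the indices. A \emph{point} is an element of $\{0,\dots,m\}\times D^r$. Write $\hat y$ for $(y,\dots,y)$.

\emph{Step 1: one well-order suffices.} Given a strict well-order $\sqsubset$ of the points, read
\begin{itemize}
\item $x\prec y$ as $(0,\hat x)\sqsubset(0,\hat y)$;
\item $R(\bar x)$ as $(i,\bar x)\sqsubset(i',\bar x)$;
\item $f(\bar x)=y$ as ``$(i',\hat y)$ is the greatest point of the form $(i',\hat z)$ below $(i,\bar x)$''.
\end{itemize}
Let $\psi$ be the first-order part of $\Phi$ under this reading, conjoined with the statements that each $f$ is total. If some $\sqsubset$ satisfies $\psi$, then $\Phi$ holds.

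Conversely, let witnesses for $\Phi$ be given. Order the points $(0,\hat x)$ by $\prec$. For a relation $R$, run through a well-order of $D^r$ and list each pair $(i,\bar x),(i',\bar x)$ in the order that $R$ dictates. For a function $f$, run through a well-order of $D$ and list each $(i',\hat y)$ followed by the points $(i,\bar x)$ with $f(\bar x)=y$, in some well-order. Concatenate these lists and append a well-order of the unused points. The resulting well-order satisfies $\psi$.

Put $\psi$ in negation normal form and replace $\lnot(p\sqsubset p')$ by $p=p'\lor p'\sqsubset p$. Now $\sqsubset$ occurs only positively.

\emph{Step 2: the theory.} Obtain a CEE $\psi^*$ from $\psi$ by replacing $\land$, $\lor$, $\forall x$ and $\exists x$ by $\mathbf{And}$, $\mathbf{Or}$, $\All x[\tr]$ and $\Sel x[\tr]$, and by replacing literals as follows:
\begin{align*}
(i,\bar x)\sqsubset(j,\bar y)\quad&\longmapsto\quad B_j(\bar y)\leftarrow\lnot G_i(\bar x),\\
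\text{any other literal }\beta\quad&\longmapsto\quad \Sel z[\beta]:(B_0(\hat z)\leftarrow\fa),\quad z\text{ fresh}.
\end{align*}
Let $\Delta$ be the $\mathbf{And}$-conjunction of $\psi^*$ and, for every $i$,
\[
\All\bar x[\lnot B_i(\bar x)]:G_i(\bar x)\qquad\text{and}\qquad\All\bar x[\fa]:B_i(\bar x).
\]
The last expression only ensures that $B_i$ is endogenous. Add the sentences $\forall\bar x:G_i(\bar x)\land\lnot B_i(\bar x)$, and let $I$ satisfy them. For a point $p=(i,\bar d)$, write $G(p)$ and $B(p)$ for $G_i(\bar d)$ and $B_i(\bar d)$.

A selection $\zeta$ chooses a disjunct at each instance of a disjunction of $\psi$ and a value at each instance of an existential quantifier. It succeeds exactly if all active instances of the literals $\beta$ are true. Let $O_\zeta$ be the set of pairs $(p,p')$ given by the active instances of the literals $p\sqsubset p'$. By the usual Skolem semantics of FO, $\psi$ holds under $\sqsubset$ if and only if some succeeding $\zeta$ has $O_\zeta\subseteq{\sqsubset}$.

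By Lemma~\ref{lem:levels}, the state given by $I$ is the well-founded fixpoint of $A_\zeta$ exactly if some level map satisfies
\[
\lambda(B(p))\le\lambda(G(p))\ \text{ for all }p,\qquad
\lambda(G(p))<\lambda(B(p'))\ \text{ for all }(p,p')\in O_\zeta .
\]
If $O_\zeta$ is contained in a well-order, we obtain such a map by giving $B(p)$ and $G(p)$ the position of $p$ as their level. Conversely, given such a map, order the points by $\lambda(B(p))$ and break ties by a fixed well-order. The result is a well-order containing $O_\zeta$. So $I\models\Delta$ if and only if some well-order satisfies $\psi$.
\end{proof}

\subsection{FO(C) and Existential Second-Order Logic}

\begin{thm}\label{thm:char}
For $r\ge1$ and a class $\mathcal K$ of $\Sigma$-structures, the following are equivalent.
\begin{enumerate}
\item $\mathcal K$ is the class of $\Sigma$-reducts of the models of an \foc{} theory of rank at most $r$ whose predicates outside $\Sigma$ have arity at most $r$.
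\item $\mathcal K$ is defined by a $\WO_r$-sentence.
\item Statement 1 holds with a creation-free theory in which each predicate outside $\Sigma$ is either full in all models or empty in all models.
\end{enumerate}
When only finite structures are considered, the well-order can be omitted from statement 2.
\end{thm}
\begin{proof}
For $1\Rightarrow2$, apply Lemma~\ref{lem:toWO} and quantify the predicates outside $\Sigma$ existentially. Lemma~\ref{lem:back} gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate.

For the last claim we code a linear order by unary symbols (cf.\ \cite{Grandjean,DLS}). Let $|D|=n$ and let $A\subseteq D$ have $\lfloor\sqrt n\rfloor$ elements, so that $|A|^2\le n\le3|A|^2$. A linear order on $A$ can be stored as $\{(g(z),h(z))\mid L(z)\}$, with $g$, $h$ and $L$ unary. Any linear order on $D$ is induced by an injection into $[3]\times A\times A$, ordered lexicographically, and this injection is given by two unary relations and two unary functions. Replace $\prec$ by the resulting FO formula and assert that it defines a strict linear order.
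\end{proof}

\section{Example: Chairs and Hidden Orders}\label{sec:ex}

\begin{example}
Theory \eqref{eq:chair} has rank $1$. It has no creation and no recursion, so $S$ and the levels play no role. The cause of $\mathrm{Chair}(y)$ is a team $\bar f(y)=(f_1(y),\dots,f_k(y))$. Conditions (C1), (C2) and (C4) simplify to
\begin{align*}
&\forall y:\mathrm{Chair}(y)\Rightarrow\mathrm{Team}(\bar f(y))\land\mathrm{Elig}(\bar f(y),y),\\
&\forall y,y':\mathrm{Chair}(y)\land\mathrm{Chair}(y')\land\bar f(y)=\bar f(y')\Rightarrow y=y',\\
&\forall\bar x:\mathrm{Team}(\bar x)\Rightarrow\exists y:\mathrm{Elig}(\bar x,y)\land\mathrm{Chair}(y).
\end{align*}
Every chair names a team that appointed them, and no team is named twice. Each remaining team only needs to be able to appoint someone who is a chair anyway, and its choice is not stored. The graphs of the $f_i$ have $kn^2$ domain atoms in total, against $n^{k+1}$ for the selection predicate of \cite{inference}.
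\end{example}

\begin{example}
For the converse, write $x\rhd y$ for the CEE $B(y)\leftarrow\lnot G(x)$ and consider the $\mathbf{And}$-conjunction of
\begin{align*}
&\All x,y,z[\mathrm{Between}(x,y,z)]:\bigl((x\rhd y)\Cand(y\rhd z)\bigr)\Cor\bigl((z\rhd y)\Cand(y\rhd x)\bigr),\\
&\All x[\lnot B(x)]:G(x).
\end{align*}
Read $G$ as ``goes'' and $B$ as ``is blocked'': $x\rhd y$ blocks $y$ until $x$ has gone. A structure with $G$ full and $B$ empty is a model exactly if some well-order of the domain places $y$ between $x$ and $z$ for every listed triple. That order is not visible in the model.
\end{example}

\section{Complexity Results}\label{sec:complexity}

\subsection{Inference Tasks}

Two of the tasks studied in \cite{inference} are \emph{model checking} and \emph{endogenous model expansion}. In the latter, a finite domain and the exogenous predicates are given, and a model extending them is sought. The NP algorithm of \cite{inference} guesses a whole selection, so the exponent in the length of its guess grows with the nesting depth. Certificates avoid this.

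\begin{corollary}
For a fixed theory of rank $r$ and domains of size $n$, model checking and endogenous model expansion can be solved in polynomial time with $O(n^r\log n)$ non-deterministic bits, and hence deterministically in time $2^{O(n^r\log n)}$.
\end{corollary}
\begin{proof}
Guess the endogenous predicates if they are not given. Guess the witnesses for the sentence of Lemma~\ref{lem:toWO}, with $\prec$ written as a permutation. Then evaluate a fixed FO sentence.
\end{proof}

\subsection{Optimality of the Arity}

\begin{thm}\label{thm:lower}
For all $r,q\ge1$ there are a vocabulary $\Sigma$ and a creation-free theory $\T$ of rank $r$ over $\Sigma$ with the following property. No theory in DefF whose exogenous auxiliary predicates have arity at most $r$ and whose endogenous auxiliary predicates have arity at most $q$ is $\Sigma$-equivalent to $\T$, even on finite structures.
\end{thm}

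The case $q=r$ shows that $r+1$ cannot be replaced by $r$ in Theorem~\ref{thm:main}, even if arbitrary definitions are allowed in place of \eqref{eq:rule}.

The proof views a theory in DefF as a family of decision trees that query constant-depth circuits, and simplifies these circuits layer by layer. The hard functions and the random projections are adapted from the work of Chen, Oliveira, Servedio and Tan on skewed Sipser functions \cite{COST}. Simplifying many gates at once follows the multi-switching lemmas of \cite{IMP,Hastad}, and the counting uses Razborov's encoding method \cite{Razborov}. We prove the version we need in full.

We may assume $q\ge\max(r,2)$. Put $m=3q+1$. Let $E$ and $H$ be binary predicates and $X$ a predicate of arity $r+m+1$. With $|\bar z|=r-1$ and $r$-ary functions $f$ and $\bar g=(g_1,\dots,g_m)$, let $\Phi$ be
\begin{multline*}
\exists f\,\exists\bar g\ \forall\bar z,x,x':\ X(\bar z,x,\bar g(\bar z,x),f(\bar z,x))\ \land\\
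\bigl(E(x,x')\Rightarrow\bar g(\bar z,x)=\bar g(\bar z,x')\land H(f(\bar z,x),f(\bar z,x'))\bigr).
\end{multline*}

For constants $d\ge1$ and $u\ge2$ and large $n$, put
\[
w=\lfloor(n/2)^{1/d}\rfloor,\qquad k=1+u+\dots+u^d,\qquad t=n^{r-1}\lfloor n/k\rfloor .
\]
Let $h_0$ be a single variable, and define
\[
h_{i+1}=\bigvee_{[w]}\ \bigwedge_{[u]}h_i,\qquad\qquad F_i=\bigwedge_{[t]}\ \bigvee_{[n^m]}h_i,
\]
where all copies of $h_i$ have disjoint variables. Asymptotic notation refers to $n\to\infty$ with the constants fixed. In particular, $t=\Omega(n^r)$.

\begin{lemma}\label{lem:embed}
On a domain of large size $n$, one can fix $E$, $H$ and some atoms of $X$, and identify the remaining atoms of $X$ with the variables of $F_d$, so that $\Phi$ holds exactly when $F_d$ is true.
\end{lemma}
\begin{proof}
Index the variables of $h_d$ by the pairs $(\alpha,\omega)\in[u]^d\times[w]^d$ that record the branches taken at conjunctions and disjunctions. Let $E$ be the parent--child relation of a forest of $\lfloor n/k\rfloor$ copies of the tree $[u]^{\le d}$. Independently, identify the at most $2w^d\le n$ words in $[w]^{\le d}$ with domain elements, and let $H$ be the reflexive prefix relation on them. Index the $t$ conjuncts of $F_d$ by the pairs $(\bar z,\tau)$, where $\tau$ is a tree of the forest, and index their disjuncts by $\bar y\in D^m$.

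If $x$ is outside the forest, make $X(\bar z,x,\bar y,\omega)$ true. If $x$ has depth $i<d$, make it true exactly when $\omega\in[w]^{i+1}$. If $x$ is leaf $\alpha$ of $\tau$, identify it with the variable $((\bar z,\tau),\bar y,(\alpha,\omega))$ when $\omega\in[w]^d$, and make it false otherwise.

Fix $\bar z$ and $\tau$. The sentence $\Phi$ requires $\bar g$ to have a constant value $\bar y$ on $\tau$. It requires $f$ to give the root a word of length one, every other inner node a one-letter extension of its parent's word, and every leaf its parent's word. Such an $f$ amounts to choosing one child of every disjunction reached in copy $\bar y$ of $h_d$. The conditions at the leaves say that all variables reached are true. Different pairs $(\bar z,\tau)$ are independent, so the claim follows.
\end{proof}

\begin{definition}
Fix bounds $b\ge1$ and $s\ge d$. A \emph{test}, or \emph{$0$-circuit}, is a Boolean function that has a decision tree of height at most $b$. For $i\ge1$, an \emph{$i$-circuit} has $i$ layers of AND and OR gates of unbounded fan-in, with at most $s$ gates in total. The first layer reads tests, every later layer reads the preceding one, and the last layer is a single gate. An \emph{$i$-program} is a binary decision tree that evaluates an $i$-circuit at each inner node and accepts or rejects at each leaf. A family of programs \emph{computes} $F$ if the inputs accepted by at least one member are exactly those that make $F$ true.
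\end{definition}

\begin{lemma}\label{lem:simulate}
Let $\T'$ be a theory in DefF over a vocabulary containing $E,H,X$. Suppose that its endogenous predicates have arity at most $q$, and that its exogenous predicates other than $E,H,X$ have arity at most $r$. Then there are constants $d,c\ge1$ such that, for all large $n$ and all $E,H$ on a domain of size $n$, the property of $X$ that $(E,H,X)$ extends to a model of $\T'$ is computed by $2^{O(n^r)}$ $d$-programs of height $O(n^{3q})$, with $b=1$ and $s=n^c$.
\end{lemma}
\begin{proof}
Note that $X$ is exogenous, since its arity exceeds $q$. We use one program for each interpretation of the exogenous predicates other than $E,H,X$. A theory in DefF has only the empty selection; let $A$ be its operator. There are $K=O(n^q)$ endogenous atoms.

For a fixed state $J$ and atom $a$, the statements $A(J)(a)=\tr$ and $A(J)(a)=\fa$ are given by FO formulas that depend only on $\T'$ and the predicate of $a$, and in which all relations except $X$ are fixed. They are therefore circuits of constant depth and polynomial size in the atoms of $X$. We push negations to the inputs and pad to a common depth.

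The program performs a well-founded induction, alternating maximal (T)- and (F)-steps. The current state is always determined by the earlier answers. A maximal (T)-step takes at most $K$ queries. For a maximal (F)-step, start with the set $Y$ of all unknown atoms and repeatedly discard those $a$ with $A(J[Y:\fa])(a)\ne\fa$. By monotonicity, no member of a set satisfying the proviso of (F) is ever discarded. So this finds the largest such set, in $O(K^2)$ queries. The fixpoint is reached after $O(K)$ steps, and hence after $O(K^3)$ queries.

The program accepts if the fixpoint is two-valued, agrees with $E$ and $H$ where these are endogenous, and satisfies the sentences of $\T'$. The last check is one further query of the same kind.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $d,e\ge1$ be integer constants, $b=2d(e+1)$ and $u=b+1$. Let $Q\ge n^r$ be an integer with $Qs=O(n^e)$, and let $1\le i\le d$. If $F_i$ is computed by $2^{O(n^r)}$ $i$-programs of height at most $Q$, then for large $n$, $F_{i-1}$ is computed by equally many $(i-1)$-programs of height at most $(2b+1)Q$.
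\end{lemma}
\begin{proof}
A \emph{block} is the set of $u$ variables below a lowest conjunction of $F_i$. A \emph{pattern} gives each block either a value in $\{0,1\}^u$ or the mark $*$; blocks marked $*$ are \emph{live}. Put $p=w^{-1/2}$. Draw a pattern $\rho$ by treating the blocks independently: a block is live with probability $p$, and otherwise receives a uniform value in $\{0,1\}^u\setminus\{1^u\}$. Replace all variables of a live block $\beta$ by one new variable $y_\beta$. To \emph{query} $\beta$ is to read $y_\beta$ and replace $*$ by $0^u$ or $1^u$ accordingly.

\emph{Simulating a program.} Each first-layer gate $g$, or its negation, is a disjunction of consistent terms with at most $b$ literals each. Fix an order of these terms and of their literals. For a pattern $\pi$, let $T(g,\pi)$ be the following decision tree. Take the first term that has no false literal under the current pattern. If there is none, or if it meets no live block, stop: the value of $g$ is known. Otherwise query all live blocks that meet the term, and repeat. We call the queries made for one term a \emph{round}.

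Given an $i$-program $P$, define a program $P_\rho$ in the variables $y_\beta$. It follows $P$ and maintains a pattern $\pi$, initially $\rho$. At a node of $P$, suppose that for some first-layer gate $g$ of the circuit, $T(g,\pi)$ has a branch with more than $b$ queries. Then $P_\rho$ performs a \emph{stage}. It takes the first such gate and branch, and cuts the branch at the end of the round containing query number $b+1$. It queries the blocks on the cut branch, of which there are between $b+1$ and $2b$, and updates $\pi$. The answers need not be those on the branch.

Stages are repeated until no such gate remains. Every first-layer gate then agrees with a test on the inputs consistent with $\pi$. So $P_\rho$ can evaluate the circuit by an $(i-1)$-circuit and move to the next node of $P$. A single variable is also an $(i-1)$-circuit, after padding. Hence $P_\rho$ is an $(i-1)$-program equivalent to $P$ under the substitution.

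Call $\rho$ \emph{bad} for $P$ if some run of $P_\rho$ has at least $Q$ stages. If $\rho$ is not bad, $P_\rho$ has height at most $(2b+1)Q$.

\emph{Encoding bad patterns.} For a bad $\rho$, fix such a run, and let $V$ be the set of blocks queried in its first $Q$ stages. Then $|V|\ge(b+1)Q$. Every $\beta\in V$ belongs to exactly one round of one cut branch. Let $\sigma_\beta\in\{0,1\}^u$ set to $1$ exactly those variables of $\beta$ that occur positively in the term of that round. Then $\sigma_\beta$ falsifies no literal of the term, and $\sigma_\beta\ne1^u$ because $b<u$. Let $\rho'$ be $\rho$ with every $\beta\in V$ set to $\sigma_\beta$.

We record the following advice:
\begin{itemize}
\item the leaf of $P$ reached by the run, with at most $2^Q$ possibilities;
\item for each stage, the depth of its node and its gate, with at most $Qs$ possibilities;
\item for each stage, the number of rounds, the positions within each round's term of the literals in the blocks of that round, the answers on the branch, and the answers in the run. The number of possibilities per stage is at most a constant $c_b$ that depends only on $b$.
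\end{itemize}

We claim that $\rho'$ and the advice determine $\rho$. The decoder goes through the rounds in order. Before each round, it holds the pattern that was current before that round on the cut branch, extended by $\sigma_\beta$ on all blocks of $V$ not yet identified. Initially this is $\rho'$. The advice identifies the gate. Under the decoder's pattern, every term before the term of the round still has a false literal. The term of the round has none, because its live blocks have been set to their $\sigma_\beta$. So the decoder finds this term. The advice then identifies the blocks of the round, and the decoder overwrites them with the answers on the branch. At the end of a stage, it overwrites the blocks of the stage with the answers in the run. This maintains the invariant. In the end the decoder knows $V$, and therefore $\rho$.

\emph{Counting.} For large $n$ we have $2^{u+1}p\le1$, and so
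\[
\Pr[\rho]=\Pr[\rho']\Bigl(\frac{p\,(2^u-1)}{1-p}\Bigr)^{|V|}\le\Pr[\rho']\,(2^{u+1}p)^{(b+1)Q}.
\]
Summing over $\rho'$ and the advice, the probability that $\rho$ is bad for $P$ is at most
\[
\bigl(2c_b\,Qs\,(2^{u+1}p)^{b+1}\bigr)^Q=\bigl(O(1/n)\bigr)^Q,
\]
since $Qs=O(n^e)$ and $p^{b+1}=O(n^{-e-1})$. As $Q\ge n^r$, the probability that $\rho$ is bad for one of the $2^{O(n^r)}$ programs tends to $0$.

A lowest disjunction of $F_i$ has no live block with probability $(1-p)^w\le\exp(-\sqrt w)$, and there are polynomially many such disjunctions. So for large $n$, some $\rho$ is bad for no program and leaves a live block below every lowest disjunction. Keep one variable $y_\beta$ below each of these disjunctions and set the others to $0$. The conjunction of a block that is not live is false. Hence $F_i$ becomes $F_{i-1}$, and the programs $P_\rho$, with these variables set to $0$, compute it.
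\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\T$ be the theory that Lemma~\ref{lem:back} gives for $\Phi$. It is creation-free and has rank $r$. Its vocabulary $\Sigma$ consists of $E,H,X$ and some $r$-ary predicates. Suppose that a theory $\T'$ in DefF, with the stated arities, is $\Sigma$-equivalent to $\T$ on finite structures. Then a finite structure $(E,H,X)$ extends to a model of $\T'$ exactly when it satisfies $\Phi$.

First, $X$ is exogenous in $\T'$. Indeed, a model of a theory in DefF is determined by its domain and its exogenous predicates. If $X$ were endogenous, there would be only $2^{O(n^r)}$ models with a given domain of size $n$ and given $E$ and $H$. But Lemma~\ref{lem:embed}, with $d=1$ and $u=2$, supplies at least $n^{mt}=2^{\Omega(n^r\log n)}$ different values of $X$.

So Lemma~\ref{lem:simulate} applies and gives integer constants $d$ and $c$. Put $e=3q+c$, and take $b$ and $u$ as in Lemma~\ref{lem:switch}. By Lemma~\ref{lem:embed}, $F_d$ is computed by $2^{O(n^r)}$ $d$-programs of height $O(n^{3q})$, with $s=n^c$. Apply Lemma~\ref{lem:switch} $d$ times, and then expand the tests. We obtain $2^{O(n^r)}$ ordinary decision trees, of height at most $Q'=O(n^{3q})$, that together compute $F_0$.

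Consider the $n^{mt}$ inputs of $F_0$ that have exactly one true variable in each of the $t$ disjunctions. A tree that accepts such an input must read all $t$ true variables, since otherwise it would also accept an input that falsifies $F_0$. The input is therefore determined by the $t$ positions on its path at which the answer is $1$. So each tree accepts at most $(Q')^t$ of these inputs. As $m=3q+1$, the number of trees is at least
\[
(n^m/Q')^t=\bigl(\Omega(n)\bigr)^t=2^{\Omega(n^r\log n)}.
\]
This is a contradiction for large $n$.
\end{proof}

The theory in Theorem~\ref{thm:lower} depends on $q$. For $r\ge2$, removing this dependence would prove $\mathrm P\ne\mathrm{NP}$. Indeed, if $\mathrm P=\mathrm{NP}$, the finite models of any fixed theory are recognisable in polynomial time. By the Immerman--Vardi theorem \cite{Immerman,Vardi}, they can then be described in DefF with a linear order as the only exogenous auxiliary predicate.

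Finally, let $\mathsf C_r$ be the collection of classes of finite structures, over arbitrary vocabularies, described by statement 1 of Theorem~\ref{thm:char}. Let $\mathsf D_r$ consist of those for which the theory can be taken in DefF.

\begin{corollary}
$\mathsf D_1\subsetneq\mathsf C_1\subsetneq\mathsf D_2\subsetneq\mathsf C_2\subsetneq\cdots$.
\end{corollary}
\begin{proof}
The inclusions follow from the definitions and Theorem~\ref{thm:main}. By the last proof, the finite models of $\Phi$ lie in $\mathsf C_r\setminus\mathsf D_r$. Ajtai \cite{Ajtai} (see also \cite{DK}) showed that even cardinality of an $(r+1)$-ary relation cannot be expressed by existentially quantifying functions of arity at most $r$. Relations can be coded by functions of the same arity on domains with at least two elements, so by Theorem~\ref{thm:char} this property is not in $\mathsf C_r$. It is in $\mathsf D_{r+1}$: use an auxiliary linear order, and an auxiliary predicate that marks every second tuple of the relation.
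\end{proof}

\section{Conclusion}\label{sec:concl}

The auxiliary arity needed to bring an \foc{} theory into DefF is bounded in terms of what the theory causes, however deeply its choices are nested. For rank $r$, arity $r+1$ suffices, with one fixed rule, and arity $r$ does not suffice in general. The gap arises because the order of a causal process on $r$-ary atoms can carry $r$-ary functions, and Theorem~\ref{thm:char} shows that these functions and a well-order account for all of its expressive power. The transformation bounds the arity of the auxiliary predicates, but its first-order sentences still have many variables. Whether it speeds up a grounding-based solver remains to be tested.

\begin{thebibliography}{99}

\bibitem{Ajtai} M.~Ajtai. $\Sigma^1_1$-formulae on finite structures. \emph{Annals of Pure and Applied Logic} 24, 1983.

\bibitem{ALZZ} V.~Asuncion, F.~Lin, Y.~Zhang and Y.~Zhou. Ordered completion for first-order logic programs on finite structures. \emph{Artificial Intelligence} 177--179, 2012.

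\bibitem{clog} B.~Bogaerts, J.~Vennekens, M.~Denecker and J.~Van den Bussche. FO(C): A knowledge representation language of causality. arXiv:1405.1833, 2014.

\bibitem{paradigms} B.~Bogaerts, J.~Vennekens, M.~Denecker and J.~Van den Bussche. FO(C) and related modelling paradigms. arXiv:1404.6394, 2014.

\bibitem{inference} B.~Bogaerts, J.~Vennekens, M.~Denecker and J.~Van den Bussche. Inference in the FO(C) modelling language. arXiv:1404.6368, 2014.

\bibitem{COST} X.~Chen, I.~C.~Oliveira, R.~A.~Servedio and L.-Y.~Tan. Near-optimal small-depth lower bounds for small distance connectivity. In \emph{STOC}, 2016. arXiv:1509.07476.

\bibitem{DT} M.~Denecker and E.~Ternovska. A logic of nonmonotone inductive definitions. \emph{ACM Transactions on Computational Logic} 9(2), 2008.

\bibitem{DV} M.~Denecker and J.~Vennekens. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In \emph{LPNMR}, 2007.

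\bibitem{DK} A.~Durand and J.~Kontinen. Hierarchies in dependence logic. \emph{ACM Transactions on Computational Logic} 13(4), 2012. arXiv:1105.3324.

\bibitem{DLS} A.~Durand, C.~Lautemann and T.~Schwentick. Subclasses of binary NP. \emph{Journal of Logic and Computation} 8(2), 1998.

\bibitem{Grandjean} E.~Grandjean. First-order spectra with one variable. \emph{Journal of Computer and System Sciences} 40(2), 1990.

\bibitem{Hastad} J.~H{\aa}stad. On the correlation of parity and small-depth circuits. \emph{SIAM Journal on Computing} 43(5), 2014.

\bibitem{HW} P.~Hitzler and M.~Wendt. A uniform approach to logic programming semantics. \emph{Theory and Practice of Logic Programming} 5(1--2), 2005.

\bibitem{Immerman} N.~Immerman. Relational queries computable in polynomial time. \emph{Information and Control} 68, 1986.

\bibitem{IMP} R.~Impagliazzo, W.~Matthews and R.~Paturi. A satisfiability algorithm for $\mathrm{AC}^0$. In \emph{SODA}, 2012.

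\bibitem{Niemela} I.~Niemel\"a. Stable models and difference logic. \emph{Annals of Mathematics and Artificial Intelligence} 53, 2008.

\bibitem{Razborov} A.~A.~Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In \emph{Feasible Mathematics II}, Birkh\"auser, 1995.

\bibitem{Vardi} M.~Y.~Vardi. The complexity of relational query languages. In \emph{STOC}, 1982.

\end{thebibliography}
\end{document}
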